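# Iterated filtering at near-optimal cubic cost for likelihoods with a log-concave peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a partially observed Markov process (POMP) that can only be simulated, a particle filter returns an unbiased but noisy estimate of the likelihood. We ask how many independent estimates are needed to maximize the likelihood over $d$ parameters. We assume that the log likelihood is concave above a known level, that a small ball of parameters above this level is given, and that the estimates have relative variance at most $V$ down to two log units below it. No smoothness is required, and farther down the variance is unrestricted. An iterated filtering algorithm that learns the covariance of its perturbations reaches the maximum within $\varepsilon\le1$ log units from $\widetilde O((1+V/\varepsilon^2)d^3)$ estimates. The radius of the ball and the given bounds on the distance and height of the maximum enter only through logarithms. Conversely, once $d$ and these bounds are large enough, every algorithm needs order $Vd^3/\varepsilon^2$ estimates in the worst case. The two results match up to logarithmic factors when $V\ge\varepsilon^2$.

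## 1. Introduction

Many scientific models of dynamic systems are specified by a simulator, and their transition densities cannot be evaluated. Inference for them often rests on the particle filter, which turns simulations into an unbiased estimate of the likelihood. Bayesian analyses pass this estimate to particle Markov chain Monte Carlo [1]. Frequentist analyses commonly use iterated filtering [10, 11], which perturbs the parameter at random, weights the perturbed values by how well they explain the data, and moves toward the weighted mean.

Doucet et al. [6] showed that the first two weighted moments approximate the score and the observed information, and Nguyen and Ionides [16] developed a second-order algorithm from such approximations. Ionides et al. [12] iterated a perturbed Bayes map, and Chen et al. [4] gave an asymptotic theory for algorithms of that type. Tan et al. [21] use automatic differentiation when the simulator permits it. Nguyen [15], the starting point of this paper, placed the approximate score inside the accelerated gradient scheme of Ghadimi and Lan [8] and stated accelerated rates for smooth objectives. Those rates count iterations and require the gradient error to decay polynomially. As [15] observes, the schedule with the best rate need not be the cheapest once the control of noise is paid for. This leaves open how much simulation maximum likelihood requires, and whether some form of iterated filtering attains that cost.

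The closest results concern convex minimization from noisy function values. Belloni et al. [2] reach accuracy $\varepsilon$ with $\widetilde O(d^{7.5}/\varepsilon^2)$ evaluations. The online Newton methods of Lattimore and György [13] and Fokkema et al. [7] reduce this to $\widetilde O(d^3/\varepsilon^2)$, without constraints or on suitable known domains such as a ball. Rajaraman and Han [18] recently proved a lower bound of order $d^{5/2}/\varepsilon^2$ for small $\varepsilon$. These algorithms need convexity and controlled noise throughout a known domain. A simulated likelihood need not offer either. Away from its peak the log likelihood can flatten and the filter can collapse, and the region where neither happens is unknown. In addition, the logarithm of an unbiased estimate is biased.

This paper makes three contributions. All concern a log likelihood that is concave above a known level, a given starting ball above that level, and estimates with relative variance at most $V$ down to two log units below it.

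First, we give an iterated filtering algorithm that reaches accuracy $\varepsilon\le1$ from $\widetilde O((1+V/\varepsilon^2)d^3)$ estimates. It allows nonsmooth likelihoods and unknown convex constraints, and conditioning enters only through logarithms.

Second, we prove a lower bound of order $Vd^3/\varepsilon^2$ for all algorithms. It holds for large $d$, provided the maximum may lie of order $\sqrt d$ starting radii away and a large constant times $\varepsilon$ above the given level. To our knowledge, these are the first bounds with matching powers of $d$ and $\varepsilon$ for noisy maximization over a class that contains general concave objectives.

Third, for large $d$ and $\kappa$, we show that even Gaussian likelihoods of condition number $\kappa$ can require order $Vd^2\min(\kappa,d)$ estimates at fixed accuracy. Momentum therefore cannot give a cost of order $Vd^2\sqrt\kappa$.

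Section 2 describes the setting. Section 3 presents the algorithm and the theorems, Section 4 gives two examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Background of simulation-based inference

A POMP model has a latent Markov process $X_{0:N}$, measurement densities $g_n(y_n\mid x_n;\theta)$ and a parameter $\theta\in\mathbb R^d$. For data $y^*_{1:N}$ its likelihood is
$$
\mathcal L(\theta)=\mathbb E_\theta\prod_{n=1}^N g_n(y_n^*\mid X_n;\theta),\qquad \ell=\log\mathcal L\in[-\infty,\infty).
$$
The bootstrap filter needs only a simulator of the latent process and an evaluator of $g_n$. It returns $\widehat{\mathcal L}(\theta)\ge0$ with mean $\mathcal L(\theta)$ [5]. We treat the filter as a black box. An algorithm chooses parameters adaptively, possibly at random, and receives a fresh estimate at each one. Its *cost* is the number of estimates it requests.

Iterated filtering extracts derivatives from these estimates. Let $\breve\Theta=\theta+P^{-1/2}Z$, where $Z\sim N(0,I)$ and $P$ is a precision matrix, and put $\overline{\mathcal L}(\theta)=\mathbb E\mathcal L(\breve\Theta)$. As in [6, 11], differentiating the Gaussian density gives
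$$
\mathbb E[\widehat{\mathcal L}(\breve\Theta)Z]=P^{-1/2}\nabla\overline{\mathcal L},\qquad
\mathbb E[\widehat{\mathcal L}(\breve\Theta)(I-ZZ^\top)]=-P^{-1/2}\,\nabla^2\overline{\mathcal L}\,P^{-1/2}.
\tag{2.1}
$$
We use these two moments, but we do not require the perturbation to be small.

Write $|\cdot|$ for the Euclidean norm and $B(\theta,r)$ for a closed ball. The accuracy $\varepsilon\in(0,1]$ and the quantities $\ell_0,\theta^{init},r,R,\Delta,V$ below are known to the algorithm.

**Assumption 1.** The set $\{\ell>\ell_0\}$ is convex, and $\ell$ is concave on it.

**Assumption 2.** We have $\ell\ge\ell_0+\varepsilon$ on $B(\theta^{init},r)$. The maximum $\ell^*$ is attained at some $\theta^*\in B(\theta^{init},R)$, where $R\ge r>0$, and $\ell^*\le\ell_0+\Delta$.

**Assumption 3.** The estimates are nonnegative and unbiased, and each is independent of the past given its parameter. If $\ell(\theta)\ge\ell_0-2$, then $\operatorname{Var}\widehat{\mathcal L}(\theta)\le V\mathcal L(\theta)^2$.

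Throughout, $C$ denotes an absolute constant that may change from line to line, and $[x]_0^1=\min(1,\max(0,x))$.

## 3. Proposed adaptive iterated filtering

The moments (2.1) are useful only if the perturbed parameters reach the peak. We therefore pull each perturbed parameter toward an anchor $\theta^{ag}$ that is known to lie on the peak. The pull has the form of the mixing step in [8, 15], but its coefficient is drawn at random on a logarithmic scale. We also replace the likelihood weight by a soft indicator that the log likelihood exceeds a threshold. As in iterated importance sampling [11], the parameter stays fixed during each run of the filter.

For a sufficiently large absolute constant $C_0$, set
$$
\Lambda=C_0\log\frac{2dR\Delta}{r\varepsilon},\quad
\eta=\frac1{d\Lambda^2},\quad
\lambda=\frac1{d\Lambda^6},\quad
M=\lceil d^3\Lambda^{11}\rceil,\quad
\zeta=\frac1{MR^2},
$$
and put $\nu=\varepsilon/(128\Delta)$ and $\rho=\nu r$. Our algorithms replace every estimate outside $B(\theta^{init},R)$ by zero. When analyzing them we accordingly set $\ell=-\infty$ there, which preserves the assumptions.

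We use two subroutines. The first is a median of means [14]. The second removes bias by the randomization of Rhee and Glynn [20].

* $\mathrm{Est}(\theta,\delta,k)$ forms $2k+1$ averages, each of $1+\lceil32V/\min(\delta,1)^2\rceil$ estimates at $\theta$. It returns the median of the numbers $\max(\log\text{average},\ell_0)$.
* $\mathrm{Weight}(\theta,y,u)$ draws $J\ge1$ with probabilities $p_j\propto j^24^{-j}$ and returns $(\chi_J-\chi_{J-1})/p_J$. Here $\chi_0=0$ and $\chi_j=[(\mathrm{Est}(\theta,2^{-j}u,2j)-y)/u]_0^1$ for $j\ge1$.

For $y\ge\ell_0$, the weight has mean $[(\ell(\theta)-y)/u]_0^1$ and bounded second moment (Lemma 1). It may be negative.

**Algorithm 1 (one climb).**

*Input:* an anchor $\theta^{ag}$, a level $c$ and an increment $u>0$.

Set $\theta_0=\theta^{ag}$ and $P_0=\zeta I$. For $k=0,\dots,M-1$:

1. *Perturb.* Draw $Z_k\sim N(0,I)$ and set $\breve\Theta_k=\theta_k+P_k^{-1/2}Z_k$.
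2. *Mix.* Draw $\log\alpha_k$ uniformly on $[-\Lambda,0]$ and set $\theta_k^{md}=(1-\alpha_k)\theta^{ag}+\alpha_k\breve\Theta_k$.
3. *Filter.* Compute $G_k=\mathrm{Weight}(\theta_k^{md},\,c-u+4\alpha_ku,\,u)$. Set $\widehat G_k=G_k$ if $\eta\lambda|G_k|(1+|Z_k|^2)\le\frac12$, and $\widehat G_k=0$ otherwise.
4. *Update.* Set
$$
\theta'=\theta_k+\eta\widehat G_k(\breve\Theta_k-\theta_k),\qquad
P'=P_k^{1/2}\{I+\eta\lambda\widehat G_k(I-Z_kZ_k^\top)\}P_k^{1/2}.
$$
5. *Regularize.* Set $P_{k+1}=P'+\zeta I$ and $\theta_{k+1}=P_{k+1}^{-1}(P'\theta'+\zeta\theta^{ag})$.

*Output:* the $M$ candidates $(\theta^{ag}+\breve\Theta_k)/2$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $c-u\ge\ell_0$. Suppose that $\ell\ge c$ on $B(\theta^{ag},\rho)$ and that $\ell\ge c+8u$ on some ball of radius $\rho$. Then, with probability at least $1/3$, some candidate of Algorithm 1 has log likelihood at least $c+u$.*

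The full algorithm repeats this climb while keeping a point $\widehat\theta$ and a lower confidence bound $\widehat c$ for its log likelihood.

**Algorithm 2 (adaptive iterated filtering).**

Set $\widehat\theta=\theta^{init}$ and $\widehat c=\ell_0+\varepsilon$. Repeat $\lceil\Lambda^2\rceil$ times:

1. Set $\theta^{ag}=(1-\nu)\widehat\theta+\nu\theta^{init}$ and $c=\widehat c-\varepsilon/128$.
2. Draw $u$ uniformly from the numbers $2^i\varepsilon/32$, $i=0,1,\dots$, that do not exceed $c-\ell_0$. Run Algorithm 1.
3. For each candidate $\theta$, compute $c'=\mathrm{Est}(\theta,\varepsilon/256,\lceil2\Lambda\rceil)-\varepsilon/256$. If $c'>\widehat c$, replace $(\widehat\theta,\widehat c)$ by $(\theta,c')$.

*Output:* $\widehat\theta$.

**Theorem 2.** *Suppose Assumptions 1–3 hold. With probability at least $3/4$, Algorithm 2 has cost at most*
$$
C\Big(1+\frac V{\varepsilon^2}\Big)d^3\Lambda^{17}
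$$
*and returns $\widehat\theta$ with $\ell(\widehat\theta)\ge\ell^*-\varepsilon$.*

Stopping the algorithm at this budget makes the cost bound deterministic. Say that an algorithm *solves* a model if it returns $\widehat\theta$ with $\ell(\widehat\theta)\ge\ell^*-\varepsilon$ with probability at least $3/4$.

**Theorem 3.** *There are absolute constants $c_1>0$ and $d_0$ with the following property. Let $d\ge d_0$, $\kappa\ge40$, $V>0$, $0<\varepsilon\le1$ and $R/r\ge220\sqrt\kappa$. Consider models satisfying Assumptions 1–3 and any algorithm of cost at most $T$.*

*a) Let $\Delta\ge123\varepsilon$. Suppose the algorithm solves every model in which $\ell$ is the maximum of $\ell_0$ and a concave quadratic, and the relative variance equals $V$ at every $\theta$. Then*
$$
T\ge c_1\frac V{\varepsilon^2}\,d^2\min(\kappa,d).
$$

*b) Let $\Delta\ge123$. Suppose the algorithm solves every model in which $\ell$ is a concave quadratic whose Hessian has condition number at most $\kappa$. Then*
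$$
T\ge c_1Vd^2\min(\kappa,d).
$$

Several remarks follow. First, take $\kappa=d$ in part a). For large $d$, $V\ge\varepsilon^2$, $\Delta\ge123\varepsilon$ and $R/r\ge220\sqrt d$, the minimax cost $T^*$ under Assumptions 1–3 satisfies
$$
c_1\frac{Vd^3}{\varepsilon^2}\ \le\ T^*\ \le\ C\,\frac{Vd^3}{\varepsilon^2}\,\Lambda^{17}.
$$
At fixed accuracy and $\Delta\ge123$, part b) shows that the power $d^3$ is also exact for globally log-concave likelihoods.

Second, suppose that $\mu I\preceq-\nabla^2\ell\preceq LI$ and $\ell(\theta^{init})\ge\ell_0+2\varepsilon$. One may then take $r=\varepsilon/(2\sqrt{L\Delta})$ and $R=\sqrt{2\Delta/\mu}$. The cost in Theorem 2 is thus polylogarithmic in $L/\mu$, whereas the usual iteration bound for accelerated gradient methods grows as $\sqrt{L/\mu}$.

Third, Algorithm 2 uses the model only through $\mathrm{Est}$. With an ordinary median of means in its place, Theorem 2 also covers a concave function observed with centered additive noise of variance $V$, on an unknown convex domain outside which evaluations return $-\infty$.

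Finally, several ingredients come from earlier work. The mean and precision updates, and the idea of keeping the optimum inside a moving ellipsoid, follow [7, 13]. The updates also resemble covariance matrix adaptation [9]. Letting the threshold depend on $\alpha_k$ is a randomized form of Renegar's radial transformation [19]. The main new ingredient in the upper bound is Lemma 2, an inequality for convex sets that is linear in their Gaussian moments and so survives mixing over scales and thresholds.

The lower bound uses the hidden ridge and the posterior Fisher matrix of Rajaraman and Han [18]. They use that matrix to limit what can be learned about the location of the optimum. In our setting it also limits what can be learned about the ridge, and a log-determinant argument then gives $d^3$.

## 4. Examples

Both examples are analytical. We report no numerical experiments.

### 4.1 Toy example: a Gaussian ridge

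Write $\theta=(x,y)\in\mathbb R^n\times\mathbb R^n$. For an unknown matrix $A$ and vector $\xi$, let
$$
Q(\theta)=2\varepsilon-\frac\kappa{40}|y-Ax|^2-10|x|^2+20\langle\xi,x\rangle .
\tag{4.1}
$$
The matrix $A$ determines a narrow ridge, and $\xi$ determines the position of the maximum along it. Theorem 3 a) uses $\ell=\max(Q,0)$. Part b) uses $\ell=Q$, with an estimate that almost always vanishes far below the peak.

These examples are POMP models with one observation. Let the simulated state $X_1$ have the law of $\widehat{\mathcal L}(\theta)$. Given $X_1=x$, let $Y_1$ be exponential with rate $x$ if $x>0$, and uniform on $[1,2]$ if $x=0$. At $y_1^*=0$ the measurement density equals $x$, so the likelihood is $\mathcal L(\theta)$. One simulator call is one estimate. Theorem 3 therefore also applies to algorithms that inspect the simulated states.

### 4.2 Case counts with covariates

Let $X_n=FX_{n-1}+B_n\theta+E_n$, where the matrices $F$ and $B_n$ are known. Suppose that $X_0$ and the innovations $E_n$ are independent and have log-concave densities, which need not be computable. Let $Y_n$ be negative binomial with fixed dispersion and a log mean that is linear in $X_n$. The vector $\theta$ may hold, for instance, seasonal and rainfall coefficients.

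The joint density is log-concave in $(x_{0:N},\theta)$. Marginals of log-concave functions are log-concave [17], so $\ell$ is concave. It is also finite, hence continuous. Restrict $\theta$ to a compact convex set and start at an interior point. Assumptions 1 and 2 then hold, with suitable $r,R,\Delta$, for any $\ell_0\le\ell(\theta^{init})-2\varepsilon$. Assumption 3 holds for some finite $V$ because the bootstrap estimate is at most one. The size of $V$ depends on the filter and is not estimated here.

## 5. Conclusion

Under Assumptions 1–3, and in the parameter range stated after Theorem 3, simulation-based maximum likelihood costs $Vd^3/\varepsilon^2$ likelihood estimates up to logarithmic factors. Iterated filtering attains this cost when it learns the shape of its perturbations and mixes them with a good anchor across many scales.

Two limitations remain. The constants and the power of $\Lambda$ were chosen to simplify the proof and are not practical tuning advice. Also, the lower bounds use either a flat tail or an estimator that fails below the peak. They do not close the gap between $d^{5/2}$ and $d^3$ left by [7, 13, 18] for objectives that are both globally concave and observed with uniformly bounded noise.

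## Appendix A. Proofs

We begin with three lemmas.

**Lemma 1.** *Under Assumption 3, $\mathrm{Est}(\theta,\delta,k)$ is within $\delta$ of $\max(\ell(\theta),\ell_0)$ with probability at least $1-2^{-k}$. If $y\ge\ell_0$, then $G=\mathrm{Weight}(\theta,y,u)$ satisfies*
$$
\mathbb EG=[(\ell(\theta)-y)/u]_0^1,\qquad \mathbb EG^2\le C .
$$

*Proof.* Suppose $\ell(\theta)\ge\ell_0-2$. By Chebyshev's inequality, an average has relative error at most $\min(\delta,1)/2$ with probability at least $7/8$. Its logarithm then has error at most $\delta$. If instead $\ell(\theta)<\ell_0-2$, Markov's inequality shows that an average exceeds $e^{\ell_0}$ with probability at most $e^{-2}<1/7$. In both cases each of the $2k+1$ numbers is accurate with probability at least $6/7$. By Chernoff's bound, the median fails with probability at most $(24/49)^{(2k+1)/2}\le2^{-k}$.

Let $\chi=[(\ell(\theta)-y)/u]_0^1$, which depends on $\ell(\theta)$ only through $\max(\ell(\theta),\ell_0)$. The first part gives $\mathbb E(\chi_j-\chi)^2\le2\cdot4^{-j}$, and so $\mathbb E(\chi_j-\chi_{j-1})^2\le20\cdot4^{-j}$. The series for $\mathbb EG$ therefore converges absolutely and telescopes to $\chi$. Moreover, $\mathbb EG^2\le\sum_j20\cdot4^{-j}/p_j\le C\sum_jj^{-2}$. ∎

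For a convex set $K\subset\mathbb R^d$ and $Z\sim N(0,I)$, define
$$
b_K=\mathbb E[Z1_K(Z)],\qquad H_K=\mathbb E[(I-ZZ^\top)1_K(Z)],\qquad F_K(w)=\langle b_K,w\rangle+\operatorname{tr}H_K .
$$
Differentiating the Gaussian density shows that
$$
F_K(w)=\frac{d}{d\delta}\Big|_{\delta=0}\mathbb P\{(1-\delta)Z+\delta w\in K\}.
\tag{A.1}
$$

**Lemma 2.** *Let $K$ be convex and $w\in K$. Then $F_K(w)\ge0$ and $\operatorname{tr}H_K\ge-1$. If $D\ge\max(|w|,d,4)$, then*
$$
w^\top H_Kw\le64D\sqrt{\log D}\,\big(F_K(w)+\operatorname{tr}H_K+5\big).
\tag{A.2}
$$

*Proof.* If $Z\in K$, then $(1-\delta)Z+\delta w\in K$ for $0\le\delta\le1$. Hence (A.1) gives $F_K(w)\ge0$.

We may assume that $a=\mathbb P(Z\in K)>0$. Let $m$ and $\Sigma_0$ be the mean and covariance of $Z$ given $Z\in K$, so that
$$
b_K=am,\qquad H_K=a(I-\Sigma_0-mm^\top).
$$
We use the following case of the Brascamp–Lieb inequality [3]: a Gaussian vector with identity covariance, conditioned on a convex set of positive measure, has covariance at most $I$. The Cauchy–Schwarz inequality gives $a|m|^2\le1$. Consequently
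$$
|b_K|\le1,\qquad 0\le a\operatorname{tr}(I-\Sigma_0)\le\operatorname{tr}H_K+1 .
\tag{A.3}
$$
If $|w|\le1$ or $a\le1/D$, then $w^\top H_Kw\le a|w|^2\le D$, and (A.2) follows. Assume from now on that $|w|>1$ and $a>1/D$. Jensen's inequality gives $e^{|m|^2}\le\mathbb E[e^{\langle m,Z\rangle}\mid Z\in K]\le e^{|m|^2/2}/a$, so $|m|^2\le2\log D$.

Put $v=w/|w|$ and $t=1/(16\sqrt{\log D})$. For $0\le s\le t$, let $a_s$ be the mass of $K$ under $N(sv,I)$, and let $\Sigma_s$ be the covariance of that law conditioned on $K$. The function $\psi(s)=\log a_s$ satisfies
$$
\psi'(0)=\langle m,v\rangle,\qquad \psi''(s)=-v^\top(I-\Sigma_s)v\in[-1,0].
$$
Thus $|\psi(s)-\psi(0)|\le s|m|+s^2/2$, and in particular $a_s\ge1/(2D)$. We claim that
$$
\tfrac12(I-\Sigma_0)-D^{-1}I\ \preceq\ I-\Sigma_s\ \preceq\ 2(I-\Sigma_0)+D^{-1}I .
\tag{A.4}
$$

Take independent $Z_1,Z_2$ from $N(sv,I)$ conditioned on $K$, and set $U_\pm=(Z_1\pm Z_2)/\sqrt2$. Given $U_+$, the vector $U_-$ is a standard Gaussian conditioned on a symmetric convex set, and this conditional law does not depend on $s$. Hence
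$$
I-\Sigma_s=\mathbb E_s\Gamma(U_+),\qquad \Gamma(U_+)=I-\mathbb E[U_-U_-^\top\mid U_+],\qquad 0\preceq\Gamma\preceq I .
$$
The law of $U_+$ at $s$ has density $(a/a_s)^2\exp(\sqrt2s\langle v,U_+\rangle-s^2)$ with respect to its law at $0$. On the event $|\langle v,U_+\rangle|\le4\sqrt{\log D}$, the logarithm of this density has absolute value at most $6\sqrt2\,s\sqrt{\log D}+2s^2<\log2$. Under either law, the complementary event has probability at most
$$
4D^2\,\mathbb P\{|N(0,1)|>3\sqrt{\log D}\}\le8D^{-5/2}\le D^{-1}.
$$
Splitting the expectation of $\Gamma$ over these two events proves (A.4).

Now apply the inequality $F\ge0$ to the set $K-tv$ and the point $w-tv$. After division by $a_t$, it implies
$$
(|w|-t)\psi'(t)+\operatorname{tr}(I-\Sigma_t)\ge0 .
$$
Put $h=v^\top(I-\Sigma_0)v$. By (A.4),
$$
\psi'(t)\le\langle m,v\rangle-t(h/2-1/D),\qquad \operatorname{tr}(I-\Sigma_t)\le2\operatorname{tr}(I-\Sigma_0)+1 .
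$$
Substitute these bounds, multiply by $a$, and use (A.3) and $|w|/2\le|w|-t\le D$. This gives
$$
\tfrac14|w|\,t\,ah\le\langle b_K,w\rangle+2\operatorname{tr}H_K+5 .
$$
Since $w^\top H_Kw\le|w|^2ah$, inequality (A.2) follows. ∎

The last lemma uses the posterior Fisher matrix of [18].

**Lemma 3.** *Let $n\ge3$. Let $A\in\mathbb R^{n\times n}$ have independent $N(0,1/n)$ entries, and let $\xi\sim N(0,\sigma^2I/n)$ be independent of $A$. An algorithm chooses $(x_t,y_t)$ from the history $\mathcal F_{t-1}$, where $\mathcal F_0$ holds its random seed. It observes an outcome whose density $k_t$ depends on $(A,\xi)$ only through*
$$
h_t=y_t-Ax_t,\qquad s_t=\langle\xi,x_t\rangle .
$$
*Suppose that $k_t$ is locally Lipschitz in $(h,s)$, and that its score has conditional mean zero and vanishes when $|x_t|$ exceeds a fixed bound. Suppose also that the Fisher information in $(h,s)$ is bounded and satisfies*
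$$
\mathbb E\big[|\nabla_h\log k_t|^2+\kappa\sigma^2(\partial_s\log k_t)^2\,\big|\,\mathcal F_{t-1},A,\xi\big]\le\frac b{|h_t|^2}.
\tag{A.5}
$$
*If $\mathbb E|\xi-\mathbb E[\xi\mid\mathcal F_T]|^2\le0.91\sigma^2$, then $T\ge(n-2)^2\min(n,\kappa)/(50b)$.*

*Proof.* Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Let $S_t\in\mathbb R^{n\times n}$ and $U_t\in\mathbb R^n$ be the gradients in $A$ and in $\xi$ of the log joint posterior density. Define
$$
J_t=\mathbb E_t[S_t^\top S_t],\qquad K_t=\mathbb E_t[U_tU_t^\top],\qquad W_t=J_t+\kappa\sigma^2K_t .
$$
Then $W_0=(n^2+\kappa n)I$. The posterior density is locally Lipschitz, and the scores and $(A,\xi)$ are square integrable. This justifies the integrations by parts below.

Integration by parts gives $\mathbb E_t[A^\top S_t]=-nI$ and $\mathbb E_t[(\xi-\mathbb E_t\xi)U_t^\top]=-I$. By Cauchy–Schwarz,
$$
J_t\succeq n^2(\mathbb E_t[A^\top A])^{-1},\qquad K_t\succeq\operatorname{Cov}(\xi\mid\mathcal F_t)^{-1}.
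\tag{A.6}
$$

Next let $x\ne0$ and $y$ be $\mathcal F_t$-measurable, and put $h=y-Ax$ and $z=J_t^{-1}x$. For $\delta>0$, the field $\phi(h)=h/(|h|^2+\delta)$ satisfies
$$
\operatorname{div}\phi\ge\frac{n-2}{|h|^2+\delta},\qquad |\phi|^2\le\frac1{|h|^2+\delta}.
$$
Another integration by parts gives
$$
\langle x,z\rangle\,\mathbb E_t\operatorname{div}\phi(h)=\mathbb E_t\langle\phi(h),S_tz\rangle\le\big(\mathbb E_t|\phi(h)|^2\big)^{1/2}\langle x,z\rangle^{1/2}.
$$
Rearranging and letting $\delta\downarrow0$ yields a form of Hardy's inequality,
$$
x^\top J_t^{-1}x\;\mathbb E_t|h|^{-2}\le(n-2)^{-2}.
\tag{A.7}
$$

The increments of $S_t$ and $U_t$ are $-(\nabla_h\log k_t)x_t^\top$ and $(\partial_s\log k_t)x_t$. They are centered given $(\mathcal F_{t-1},A,\xi)$, and they vanish if $x_t=0$. Otherwise (A.5) gives
$$
\mathbb E_{t-1}W_t\preceq W_{t-1}+b\,\mathbb E_{t-1}|h_t|^{-2}\,x_tx_t^\top .
$$
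By concavity of $\log\det$, the inequality $W_{t-1}\succeq J_{t-1}$ and (A.7), each step increases $\mathbb E\log\det W_t$ by at most $b/(n-2)^2$. Therefore
$$
\mathbb E\log\det W_T\le n\log(n^2+\kappa n)+\frac{bT}{(n-2)^2}.
\tag{A.8}
$$

On the other hand, $\mathbb E[A^\top A]=I$. Hence (A.6) and Jensen's inequality give
$$
\tfrac1n\mathbb E\log\det J_T\ge\log n^2,\qquad \tfrac1n\mathbb E\log\det K_T\ge\log\frac n{0.91\sigma^2}.
$$
Minkowski's determinant inequality states that $\det(J+K)^{1/n}\ge\det(J)^{1/n}+\det(K)^{1/n}$ for positive definite matrices. Together with convexity of $(p,q)\mapsto\log(e^p+e^q)$, it gives
$$
\mathbb E\log\det W_T\ge n\log(n^2+\kappa n/0.91).
$$
Comparing this with (A.8), we obtain
$$
\frac{bT}{(n-2)^2}\ge n\log\Big(1+\frac{0.09\kappa}{n+\kappa}\Big)\ge\frac{\min(n,\kappa)}{50}.\qquad∎
$$

### A.1 Proof of Theorem 1

Translate so that $\theta^{ag}=0$. In the analysis, replace $\ell$ by $-\infty$ wherever $\ell\le\ell_0$. This makes $\ell$ concave on $\mathbb R^d$ and leaves the formula for the mean of every weight unchanged. Put
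$$
D=d\Lambda^4,\qquad \gamma=32\lambda D\sqrt\Lambda=32\Lambda^{-3/2}.
$$
The ratio $D/(\rho\sqrt\zeta)$ is at most $Cd^{5/2}\Lambda^{19/2}R\Delta/(r\varepsilon)$. For large $C_0$ we therefore have
$$
20D\le\rho\sqrt\zeta\,e^\Lambda,\qquad \log D\le\Lambda,\qquad \gamma\le\frac1{100\Lambda}.
\tag{A.9}
$$

Let $2\vartheta$ be uniform on the ball where $\ell\ge c+8u$, independently of the algorithm. Then $\vartheta$ is uniform on a ball of radius $\rho/2$. Both the anchor and $2\vartheta$ lie in $B(\theta^{init},R)$, so $|\vartheta|\le R$. Define
$$
w_k=P_k^{1/2}(\vartheta-\theta_k),\qquad
\Phi_k=\frac12|w_k|^2+\frac{1+\gamma}\lambda\log\frac{(3\zeta e^{2\Lambda})^d}{\det P_k}.
$$
Let $q_k$ be the probability that a draw $X\sim N(\theta_k,P_k^{-1})$ has $\ell(X/2)\ge c+u$. Let $\tau$ be the first $k$ at which one of the following holds:

* (i) $|w_k|>D$;
* (ii) $\det P_k>(\zeta e^{2\Lambda})^d$;
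* (iii) $q_k\ge1/2$;
* (iv) $k=M$.

The truncation in step 3 ensures that $\frac12P_k\preceq P'\preceq\frac32P_k$. Hence $\zeta I\preceq P_{k+1}\preceq3P_k$, and $\Phi_k\ge|w_k|^2/2$ for all $k\le\tau$.

Fix $k<\tau$ and condition on $\vartheta$ and the past. We omit the index $k$ where no confusion can arise.

*Expansion of one step.* Put $E=\eta\lambda\widehat G(I-ZZ^\top)$, whose operator norm is at most $1/2$. Step 4 replaces $|w|^2$ by
$$
(w-\eta\widehat GZ)^\top(I+E)(w-\eta\widehat GZ).
$$
It changes $\log\det P$ by $\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2$. Step 5 increases the determinant. By completing the square, it adds at most $\zeta|\vartheta|^2\le1/M$ to $|w|^2$. With
$$
Y=\langle Z,w\rangle+(1+\gamma)(d-|Z|^2)-\frac\lambda2\big(|w|^2-\langle Z,w\rangle^2\big),
$$
we obtain
$$
\Phi_{k+1}-\Phi_k\le-\eta\widehat GY+\eta^2G^2\Big\{\lambda(1+|Z|^2)|\langle Z,w\rangle|+|Z|^2+2\lambda\|I-ZZ^\top\|_F^2\Big\}+\frac1{2M}.
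$$
Lemma 1 gives $\mathbb E[G^2\mid Z,\alpha]\le C$. Since $|w|\le D$ and $\lambda d\le\lambda D\le1$, the middle term has mean at most $C\eta^2d$.

The truncation satisfies $|G-\widehat G|\le2\eta\lambda G^2(1+|Z|^2)$, and $\mathbb EY^2\le CD^2$. By Cauchy–Schwarz, $\eta\,\mathbb E|(G-\widehat G)Y|\le C\eta^2\lambda dD\le C\eta^2d$. Thus
$$
\mathbb E[\Phi_{k+1}-\Phi_k]\le-\eta\,\mathbb E[GY]+C\eta^2d+\frac1{2M}.
\tag{A.10}
$$

*The mean weight is a mixture of indicators of convex sets.* Let $y$ be an independent uniform variable on $[c-u,c]$, and set
$$
\mathcal C_y=\{(\theta,t):t>0,\ t(\ell(\theta/t)-y)\ge4u\}.
$$
This set is convex, because the perspective of a concave function is concave. Since $\ell(0)\ge y$, concavity also shows that membership is preserved when $t$ increases. The set contains $(\vartheta,1/2)$, and hence $(\vartheta,t)$ for every $t\ge1$. By Lemma 1,
$$
\mathbb E[G\mid Z,\alpha]=\mathbb P\{(\breve\Theta,1/\alpha)\in\mathcal C_y\mid Z,\alpha\}.
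$$
Let $K=\{z:(\theta_k+P_k^{-1/2}z,1/\alpha)\in\mathcal C_y\}$. This random convex set is independent of $Z$ and always contains $w$. Lemma 2 and the definition of $\gamma$ give
$$
\mathbb E[GY]=\mathbb E\Big[F_K(w)+\gamma\operatorname{tr}H_K-\frac\lambda2w^\top H_Kw\Big]\ge(1-\gamma)\,\mathbb EF_K(w)-5\gamma .
\tag{A.11}
$$

*Mixing over scales gives a positive margin.* For $v\ge0$ and $0\le\delta<1$, put
$$
p_\delta(v)=\mathbb P\{((1-\delta)\breve\Theta+\delta\vartheta,\ e^v)\in\mathcal C_y\}.
$$
Suppose that $(\breve\Theta,t)\in\mathcal C_y$ with $t=e^{v+\delta/2}$. Its convex combination with $(\vartheta,1/2)$, with weights $1-\delta$ and $\delta$, has last coordinate
$$
(1-\delta)t+\delta/2\le(1-\delta/2)t\le e^v.
$$
Hence $p_\delta(v)\ge p_0(v+\delta/2)$. The function $p_0$ is nondecreasing, so
$$
\int_0^\Lambda\{p_\delta(v)-p_0(v)\}\,dv\ge\frac\delta2\{p_0(\Lambda)-p_0(\log2)\}.
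$$
Divide by $\delta\Lambda$ and let $\delta\downarrow0$. The difference quotients in (A.1) are bounded uniformly in $K$, so dominated convergence gives
$$
\mathbb EF_K(w)\ge\frac{p_0(\Lambda)-p_0(\log2)}{2\Lambda}.
$$

If $(\breve\Theta,2)\in\mathcal C_y$, then $\ell(\breve\Theta/2)\ge y+2u\ge c+u$. Thus $p_0(\log2)\le q_k<1/2$.

To bound $p_0(\Lambda)$, note that $|\theta_k|\le R+D/\sqrt\zeta\le2D/\sqrt\zeta$, so $\mathbb E|\breve\Theta|^2\le5D^2/\zeta$. By (A.9) and Markov's inequality, $e^{-\Lambda}|\breve\Theta|\le\rho$ with probability at least $79/80$. On that event $\ell(e^{-\Lambda}\breve\Theta)\ge c$. Also $y+4ue^{-\Lambda}\le c$ with probability $1-4e^{-\Lambda}$. Hence $p_0(\Lambda)\ge0.95$.

It follows that $\mathbb EF_K(w)\ge0.225/\Lambda$, and (A.11) gives $\mathbb E[GY]\ge1/(6\Lambda)$. Since $\eta d=\Lambda^{-2}$, for large $C_0$ inequality (A.10) becomes
$$
\mathbb E[\Phi_{k+1}-\Phi_k]\le-\frac\eta{12\Lambda}+\frac1{2M}\qquad\text{on }\{k<\tau\}.
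$$

*Stopping.* We have $\Phi_0\le\frac12+6d^2\Lambda^7$. Summing the last inequality and taking unconditional expectations gives
$$
\mathbb E\Phi_\tau+\frac\eta{12\Lambda}\mathbb E\tau\le7d^2\Lambda^7 .
$$
Both terms are nonnegative. By Markov's inequality, (i) holds at $\tau$ with probability at most $14/\Lambda$, and (iv) with probability at most $84/\Lambda$.

For (ii) we use the volume argument of the ellipsoid method [14]. The first time at which (ii) holds, and the state of the algorithm at that time, are independent of $\vartheta$. If (ii) holds at $\tau$ and (i) does not, then $\vartheta$ lies in the ellipsoid $\{\theta:|P_\tau^{1/2}(\theta-\theta_\tau)|\le D\}$. Comparing its volume with that of a ball of radius $\rho/2$ bounds the probability of this event by
$$
\Big(\frac{2D}{\rho\sqrt\zeta\,e^\Lambda}\Big)^d\le\frac1{10}.
$$
Therefore, with probability at least $0.8$, we have $\tau<M$ and $q_\tau\ge1/2$. The candidate drawn at step $\tau$ then succeeds with conditional probability at least $1/2$. ∎

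### A.2 Proof of Theorem 2

For large $C_0$, the total number $\lceil\Lambda^2\rceil M$ of inner steps is at most $e^{\Lambda/2}$. By Lemma 1, all calls of $\mathrm{Est}$ in step 3 of Algorithm 2 are accurate with probability at least $0.99$. We may therefore analyze a modified run in which any inaccurate value in that step is replaced by $\max(\ell(\theta),\ell_0)$. In this run $\widehat c$ never decreases, and
$$
\ell_0+\varepsilon\le\widehat c\le\ell(\widehat\theta).
$$

Concavity and Assumption 2 give $\ell\ge\widehat c-\nu\Delta=c$ on $B(\theta^{ag},\rho)$. In the same way, $\ell\ge\ell^*-\varepsilon/128$ on $B((1-\nu)\theta^*+\nu\theta^{init},\rho)$.

Suppose that $\ell^*-\widehat c>\varepsilon$. Let $u$ be the largest grid value not exceeding $\min\{(\ell^*-\widehat c)/8,\ c-\ell_0\}$. Such a value exists, and
$$
u\ge\tfrac1{16}\min(\ell^*-\widehat c,\ \widehat c-\ell_0).
$$
Theorem 1 applies to this $u$. The grid has at most $1+\log_2(32\Delta/\varepsilon)\le\Lambda/100$ elements. With conditional probability at least $33/\Lambda$, the repetition therefore selects this $u$ and produces a candidate with $\ell\ge c+u$. Call this a success.

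A success raises $\widehat c$ by at least $u-\varepsilon/64\ge u/2$. It thus multiplies the ratio $(\widehat c-\ell_0)/(\ell^*-\widehat c)$ by at least $33/32$. This ratio never decreases. It is initially at least $\varepsilon/\Delta$, and it is at most $\Delta/\varepsilon$ as long as $\ell^*-\widehat c>\varepsilon$. Hence at most $1+66\log(\Delta/\varepsilon)\le\Lambda/100$ successes are needed to reach $\ell^*-\widehat c\le\varepsilon$.

If the repetitions continued indefinitely, their expected number until this happens would be at most $\Lambda^2/3300$. By Markov's inequality, $\lceil\Lambda^2\rceil$ repetitions suffice with probability at least $0.99$.

It remains to count estimates. Since $u\ge\varepsilon/32$, a call of $\mathrm{Weight}$ with $J=j$ costs at most $Cj4^j(1+V/\varepsilon^2)$. The probability that any call has $J>\Lambda$ is at most $Ce^{\Lambda/2}\Lambda^24^{-\Lambda}\le0.01$. The expected cost of one call, restricted to $J\le\Lambda$, is at most
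$$
C(1+V/\varepsilon^2)\sum_{j\le\Lambda}j^3\le C(1+V/\varepsilon^2)\Lambda^4 .
$$
Evaluating a candidate costs at most $C(1+V/\varepsilon^2)\Lambda$. There are at most $Cd^3\Lambda^{13}$ inner steps. Markov's inequality now gives the stated cost with probability at least $0.9$. The failure probabilities sum to less than $1/4$. ∎

### A.3 Proof of Theorem 3

By translating and rescaling $\theta$, and multiplying the likelihood by a constant, we may take $\theta^{init}=0$ and $\ell_0=0$ and choose the value of $r$. In part b) we use the construction below with $\varepsilon=1$. Its models also satisfy Assumption 2 for smaller $\varepsilon$, and a smaller tolerance only makes the task harder.

*The likelihoods.* Let $n=\lfloor d/2\rfloor$ and $\sigma^2=10\varepsilon$, and draw $(A,\xi)$ as in Lemma 3. Define $Q$ by (4.1), subtracting $\theta_d^2/2$ if $d$ is odd. Call $(A,\xi)$ *regular* if $\|A\|_{op}\le3$ and $0.9\sigma\le|\xi|\le1.1\sigma$. By standard Gaussian norm bounds, for large $n$ this event has probability at least $0.99$, and $\mathbb E\big||\xi|-\sigma\big|\le0.03\sigma$.

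For a regular pair, the quadratic form of $-\nabla^2Q$ in $(x,y)$ is $(\kappa/20)|y-Ax|^2+20|x|^2$. We have
$$
|x|^2+|y|^2\le19|x|^2+2|y-Ax|^2,\qquad |y-Ax|^2\le10(|x|^2+|y|^2).
$$
Since $\kappa\ge40$, it follows that $I\preceq-\nabla^2Q\preceq\kappa I$.

The maximizer $(\xi,A\xi)$ has norm at most $11\sqrt\varepsilon$, and the maximum is $2\varepsilon+10|\xi|^2\le123\varepsilon$. Take $r=\sqrt{\varepsilon/\kappa}/20$, so that $R\ge11\sqrt\varepsilon$. On $B(0,r)$,
$$
Q\ge2\varepsilon-22\sigma r-\kappa r^2/2\ge\varepsilon .
$$
Thus Assumptions 1 and 2 hold for $\ell=\max(Q,0)$ in part a), and for $\ell=Q$ in part b).

To define the experiment for all $(A,\xi)$, clip $\langle\xi,x\rangle$ in (4.1) to the interval $[-1.1\sigma|x|,\,1.1\sigma|x|]$. This changes nothing for regular pairs. For every pair, with $h=y-Ax$,
$$
Q>-3\varepsilon\quad\Longrightarrow\quad\kappa|h|^2\le5040\,\varepsilon\ \text{ and }\ |x|\le C\sqrt\varepsilon .
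\tag{A.12}
$$

*The estimators.* Put $v=\log(1+\min(V,1))$ and $\varpi=e^v/(1+V)\le1$. Let
$$
\Xi=\varpi^{-1}B\exp(\sqrt v\,Z-v/2),
$$
where $B$ is Bernoulli with mean $\varpi$ and $Z$ is an independent standard normal variable. Then $\mathbb E\Xi=1$ and $\operatorname{Var}\Xi=V$.

In part a), take $\widehat{\mathcal L}=e^\ell\Xi$. Its Fisher information about $\ell$ is $\varpi/v\le3/V$.

In part b), let $B'$ be Bernoulli with mean $p(\ell)=\sin^2(\frac\pi2[\ell+3]_0^1)$, and let $B''$ be Bernoulli with mean $\delta>0$, all variables being independent. Take
$$
\widehat{\mathcal L}=e^\ell\,\Xi\,\{B'+(1-B')B''/\delta\}.
$$
This estimate is unbiased, and it has relative variance $V$ wherever $\ell\ge-2$. So Assumption 3 holds. Over $T$ calls it agrees with $e^\ell\Xi B'$ with probability at least $1-T\delta$. Letting $\delta\downarrow0$ shows that the algorithm also succeeds with probability at least $3/4$ when it observes $e^\ell\Xi B'$. Since $p'^2\le\pi^2p(1-p)$, that observation has Fisher information about $\ell$ at most $\varpi(\pi^2+1/v)\le C/V$. It is identically zero when $\ell\le-3$.

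In both parts the observation density is continuously differentiable in $\ell$ with centered score, and $\ell$ is locally Lipschitz in $h$ and $s=\langle\xi,x\rangle$. Almost everywhere, the score vanishes unless $Q>-3\varepsilon$. Also $|\nabla_hQ|=\kappa|h|/20$ and $|\partial_sQ|\le20$. By (A.12), the left side of (A.5) is at most
$$
\frac CV\big(\kappa^2|h|^2+\kappa\varepsilon\big)\,1\{\kappa|h|^2\le5040\,\varepsilon\}\le\frac{C\varepsilon^2}{V|h|^2}.
$$
The conditions of Lemma 3 on the observations therefore hold with $b=C\varepsilon^2/V$.

*Success reveals part of $\xi$.* With probability at least $0.74$, the pair is regular and the output is within $\varepsilon$ of the maximum. On this event its first component $\widehat x$ satisfies $10|\widehat x-\xi|^2\le\varepsilon$, that is, $|\widehat x-\xi|\le\sigma/10$. The unit vector $\widehat e=\widehat x/|\widehat x|$, chosen arbitrarily when $\widehat x=0$, then satisfies $\langle\widehat e,\xi\rangle\ge0.8\sigma$. Hence
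$$
\mathbb E\langle\widehat e,\xi\rangle\ge0.74\cdot0.8\,\sigma-0.26\,\sigma-0.03\,\sigma\ge0.3\,\sigma .
$$
Since $\widehat e$ is $\mathcal F_T$-measurable, $\mathbb E|\mathbb E[\xi\mid\mathcal F_T]|^2\ge0.09\sigma^2$. Equivalently, $\mathbb E|\xi-\mathbb E[\xi\mid\mathcal F_T]|^2\le0.91\sigma^2$. Lemma 3 gives
$$
T\ge\frac{V(n-2)^2\min(n,\kappa)}{C\varepsilon^2}.
$$
This proves part a), and part b) on taking $\varepsilon=1$. ∎
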